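# LOWER BOUNDS FOR A PRIORI ESTIMATES IN BOUNDARY CONTROL OF THE PLANE NAVIER-STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The growth of stationary, unforced, two-dimensional Navier-Stokes flows with the size of a Dirichlet control acting on the whole boundary is studied. Exact solutions are constructed which tend to a nonzero Euler flow as the viscosity vanishes, while their boundary values tend to zero like a power of the viscosity. The construction works in the disk, in every smooth domain with two holes, and in certain smooth domains with more holes. At fixed viscosity, the $L^2$ norm of the velocity can therefore outgrow every power below $4/3$ of the maximum of the control in the disk, and any given power below $2$ in a suitable domain. In these domains no linear maximum modulus estimate holds uniformly in the Reynolds number, and the state terms in an a priori estimate of de los Reyes and Yousept cannot be removed.

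*Key words and phrases.* Boundary optimal control, Navier-Stokes equations, state constraints, a priori estimates, maximum modulus, suction layers.

## 1. INTRODUCTION

In Dirichlet control of a viscous flow, the cost functional bounds the control, and a bound for the state has to be deduced from it. De los Reyes and Yousept [2] use pointwise state constraints for this purpose. In the absence of other data, their Proposition 2.1 yields

$$\|y\|_{\mathbf H^{3/2}}+\|p\|_{H^{1/2}/\mathbb R}\le\kappa\big(1+\|y\|_{\mathbf L^2}^4+\|y\|_{\mathbf L^\infty}^4+\|u\|_{\mathbf H^1(\Gamma)}^2\big)\tag{1.1}$$

for a plane flow with velocity $y$, pressure $p$ and control $u$. One may ask whether the state is needed on the right. Behind this lies a more basic question: can a stationary plane flow, in which there is no vortex stretching, be much faster than the boundary velocity that drives it?

The known bounds by the data alone leave much room. The Leray-Hopf construction gives an exponential bound when the flux through each boundary component vanishes (cf. [5]), and arbitrary fluxes are treated in [7] by contradiction. Maximum modulus estimates such as the three-dimensional one in [10] depend nonlinearly on the data. Finn, Ouazzi and Turek [4] examined numerically whether plane flows obey bounds resembling those for harmonic functions.

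In the opposite direction, Hamel's spiral flows in an annulus show that $\|y\|_{\mathbf L^2}$, $\|y\|_{\mathbf H^1}$, $\|y\|_{\mathbf H^{3/2}}$ and $\|p\|_{L^2/\mathbb R}$ may grow like the powers $1$, $3/2$, $2$ and $2$ of the data. In these flows, as in the Prandtl-Batchelor flows of [3] and the strong suction layers of [11, 13], the interior velocity is of the same order as the data. We know of no earlier plane example in which it grows like a higher power.

In this article we construct such examples. In the disk, $\|y\|_{\mathbf L^2}$ can outgrow every power below $4/3$ of $\|u\|_{\mathbf L^\infty}$ and every power below $8/7$ of $\|u\|_{\mathbf H^1}$. Along a sequence of smooth domains, the four exponents above rise towards

$$2,\qquad 5/2,\qquad 3,\qquad 4 .$$

If the control term in (1.1) is kept, the power of the state cannot be lowered below $2$, even in the disk. We also show that the power $2$ is admissible when the pressure is measured in $L^2/\mathbb R$.

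The mechanism is the following. Fluid is injected slowly at a boundary stagnation point of an Euler flow, where the wall pressure is highest. It is withdrawn along the rest of the wall at a speed slightly above $\sqrt\nu$, which keeps the boundary layer attached. The work done by the pressure difference balances the dissipation.

All our controls act on the whole boundary. In the multiply connected examples they have a small nonzero flux through each component. We do not know whether the growth exponents are optimal.

The paper is organized as follows. Section 2 contains the setting and the main theorem. In Section 3 the boundary layer is constructed and its linearization is inverted. Exact solutions are obtained in Section 4. Lower bounds and examples of domains are given in Section 5.

## 2. PROBLEM STATEMENT

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary $\Gamma$ and outer normal $\vec n$. For $u\in\mathcal U=\{u\in\mathbf H^1(\Gamma):\int_\Gamma u\cdot\vec n=0\}$ we consider

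$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\qquad \operatorname{div}y=0\ \text{ in }\Omega,\qquad y|_\Gamma=u.\tag{2.1}$$

Weak solutions belong to $\mathbf H^{3/2}(\Omega)\subset\mathbf C(\overline\Omega)$, see [2]. The associated control problem is

$$\min\ \tfrac12\|y-z_d\|^2+\tfrac\alpha2\|u\|_{\mathbf H^1(\Gamma)}^2\quad\text{subject to (2.1) and } y_a\le y\le y_b .\tag{2.2}$$

Norms and inner products without a subscript are those of $L^2(\Omega)$. We write $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$, and $\Delta^{-1}$ is the inverse of the Dirichlet Laplacian.

With $\omega=\operatorname{curl}y$ one has

$$-\nu\Delta y+(y\cdot\nabla)y=(\omega y-\nu\nabla\omega)^\perp+\tfrac12\nabla|y|^2 .$$

Hence a solenoidal field solves the momentum equation for some $p$ if and only if

$$y\cdot\nabla\omega=\nu\Delta\omega\quad\text{and}\quad \omega y-\nu\nabla\omega\ \text{ has zero flux through each component of }\Gamma.\tag{2.3}$$

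We begin with the positive result.

**Proposition 2.1.** *There is $\kappa=\kappa(\nu,\Omega)$ such that every solution of (2.1) satisfies*

$$\|y\|_{\mathbf H^{3/2}}+\|p\|_{L^2/\mathbb R}\le\kappa\big(1+\|y\|_{\mathbf L^\infty}^a+\|u\|_{\mathbf H^1(\Gamma)}^b\big)\tag{2.4}$$

*with $a=b=2$.*

*Proof.* Put $M=1+\|y\|_{\mathbf L^\infty}+\|u\|_{\mathbf H^1}$. The Stokes extension $y_s$ of $u$ satisfies $\|y_s\|_{\mathbf H^{3/2}}\le CM$. For $\tilde y=y-y_s$ we have $\nu\|\nabla\tilde y\|^2=-((y\cdot\nabla)y_s,\tilde y)\le CM^3$. Stokes regularity gives $\|\tilde y\|_{\mathbf H^2}\le CM\|\nabla y\|\le CM^{5/2}$, and interpolation gives $\|\tilde y\|_{\mathbf H^{3/2}}\le CM^2$. Finally, $\|p\|_{L^2/\mathbb R}\le C(\|\nabla y\|+\|y\otimes y\|)\le CM^2$. $\square$

The lower bounds are built on the following Euler flows.

**Assumption 2.1.** *We set $w=\nabla^\perp\psi_0$ in one of two situations.*

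**(D)** *$\Omega$ is the unit disk and $\psi_0=-\Delta^{-1}\operatorname{sign}x_2$. We put $m=2$ and $Z=\{x_+,x_-\}$, where $x_\pm=(\pm1,0)$.*

**(H)** *$\Gamma$ has components $\Sigma_0,\dots,\Sigma_n$ with $n\ge2$. The function $\psi_0$ is harmonic, nonconstant, constant on each $\Sigma_j$ and zero on $\Sigma_0$. At some $x_0\in\Sigma_0$ it satisfies $\nabla\psi_0(x)=O(|x-x_0|^{2n-2})$. We put $m=2n-1$ and $Z=\{x_0\}$.*

In Section 5 we verify (H) for every domain with $n=2$, and for some domain with each $n\ge2$.

From now on $\nu$ is small and $\Lambda=\log^2\nu$. Constants $c,C>0$ do not depend on $\nu$. We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le C\Lambda^CB$. A quantity is *negligible* if it is $O(\nu^j)$ for every $j$.

**Theorem 2.1.** *Let Assumption 2.1 hold and let $0<\sigma<1/2$. Let $k=1$ in case (D), and let $k\ge1$ be any integer in case (H). For every sufficiently small $\nu$ there is a solution $(y,p,u)$ of (2.1) with*

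$$\|u\|_{\mathbf H^1(\Gamma)}\lesssim\nu^{\sigma(1-\frac3{2m})},\qquad \|u\|_{\mathbf C^i(\Gamma)}\lesssim\nu^{\sigma(1-\frac{i+1}m)}\quad(0\le i\le k),\tag{2.5}$$

*such that $\|y\|_{\mathbf L^\infty}\le2\|w\|_{\mathbf L^\infty}+1$ and $y\to w$ in $\mathbf L^2(\Omega)$ as $\nu\to0$. Moreover,*

$$\|p\|_{L^2/\mathbb R}\ge c,\qquad \|y\|_{\mathbf H^{1+t}}\ge c_t\,\nu^{-(1-\sigma)(\frac12+t)}\quad(0\le t<\tfrac12).\tag{2.6}$$

The proof occupies Sections 3 and 4. We first record the geometry of case (H).

**Lemma 2.1.** *In case (H), $|w(x)|$ is comparable to $|x-x_0|^{m-1}$ on $\overline\Omega$. The set $\{x\in\overline\Omega:\psi_0\ne0\}$ has exactly $n$ components $D_1,\dots,D_n$. Each $D_j$ is an annulus foliated by closed level curves, and $|\psi_0|$ attains its maximum over $D_j$ on $\Sigma_j\subset D_j$. Near $x_0$ each $D_j$ consists of curvilinear sectors.*

*Proof.* The differential $\partial\psi_0$ extends by reflection to a holomorphic differential on the Schottky double of $\Omega$. This surface has genus $n$, so the differential has exactly $2n-2$ zeros, all of them at $x_0$. In a conformal coordinate $\zeta$ at $x_0$ we have $\psi_0=\pm\operatorname{Im}\zeta^m$. This proves the first and last assertions.

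On a component of $\{\psi_0\neq0\}$, the maximum of $|\psi_0|$ is attained on some $\Sigma_j$. The component contains no critical points. Hence the closed level curves starting from $\Sigma_j$ continue smoothly through all nonzero levels, unless one of them touches another boundary component. It would then coincide with that component, and $\Omega$ would be doubly connected. For the same reason no such family can end at level zero on a $\Sigma_i$ with $i\ge1$. Thus $\psi_0\ne0$ on each of $\Sigma_1,\dots,\Sigma_n$. $\square$

## 3. WEAK SUCTION LAYERS

The suction speed, the layer thickness, the expansion parameter and the width of the inlet are

$$V=\nu^\sigma,\qquad\delta=\nu/V,\qquad\mu=\delta/V=\nu^{1-2\sigma},\qquad\ell=(\Lambda V)^{1/m}.$$

Note that $V\le\ell$ and $\delta\le\mu\ell$. Put $\rho(x)=\ell+\operatorname{dist}(x,Z)$ and $r=\rho|_\Gamma$. Fix a smooth nonincreasing function $\Xi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

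Near $\Gamma$ we use the arclength $s$, the distance $d$ to $\Gamma$, and $z=d/\delta$. The tangent $\tau$ is oriented so that $\nabla d=\tau^\perp$. With the metric factor $h=1+O(d)$,

$$\nabla^\perp\psi=-\psi_d\,\tau+h^{-1}\psi_s\nabla d .$$

Let $\Gamma'=\{x\in\Gamma:\operatorname{dist}(x,Z)\ge2\ell\}$ and $\mathcal O=\{s\in\Gamma',\ z\le2\Lambda\}$. Choose $q:\Gamma\to[0,3\Lambda]$ with $\partial_s^iq\lesssim r^{-i}$ for all $i$, such that $q=3\Lambda$ within distance $3\ell$ of $Z$ and $q=0$ beyond distance $4\ell$. The layer will occupy the sets

$$G=\{z+q\le\Lambda\}\subset G'=\{z+q\le2\Lambda\}\subset\mathcal O .$$

**Assumption 3.1.** *The outer flow $v=v_\nu\in\mathbf C^1(\overline\Omega)$ is solenoidal and tends uniformly to $w$. With $U=v\cdot\tau|_\Gamma$:*

1. *On $\mathcal O$, $v$ is smooth and $|\nabla^iv|\lesssim r^{m-1-i}$ for all $i$.*
2. *On $\Gamma'$, $v\cdot\vec n=V$ and $r^{m-1}\lesssim|U|$.*
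3. *On $\Gamma$, $\partial_s^iU\lesssim r^{m-1-i}$ and $\partial_s^i(v\cdot\vec n)\lesssim Vr^{-1-i}$ for $i\le k$.*

The estimates of this section are uniform over families of flows that satisfy the assumption uniformly.

**3.1. Approximate solution.** Let $\mathcal E$ be the class of $\nu$-dependent smooth functions on $\Gamma'\times[0,\infty)$ such that

$$\partial_s^i\partial_z^j\varphi\lesssim r^{m-1-i}(1+z)^{C_{ij}}e^{-z-q}\quad\text{for all }i,j .$$

**Lemma 3.1.** *Under Assumption 3.1, for every $N$ there is $\psi_B\in C^\infty(\overline\Omega)$, supported in $G'$, with the following properties. Put $\hat y=v+\nabla^\perp\psi_B$ and $\omega_B=\Delta\psi_B$.*

(i) *The residual $R=\hat y\cdot\nabla\omega_B-\nu\Delta\omega_B$ satisfies $\|R\|_{C^k}\le\nu^N$.*

(ii) *On $G$, $\psi_B=\delta\varphi(s,z)$ with $\varphi\in-Ue^{-z-q}+\mu\mathcal E$. Outside $G$, $\psi_B$ and all its derivatives are negligible.*

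(iii) *On $\Gamma$, $|\partial_s^i\hat y|\lesssim Vr^{-1-i}$ for $i\le k$.*

*Proof.* Since $v$ is solenoidal, on $\mathcal O$ it has the form

$$v=B\tau+h^{-1}(-V+dA)\nabla d,\qquad A(s,d)=-\int_0^1B_s(s,td)\,dt .$$

Here $\partial_s^i\partial_z^jB\lesssim r^{m-1-i}$ and $\partial_s^i\partial_z^jA\lesssim r^{m-2-i}$. Let

$$D=\delta^2\Delta=\partial_z^2+\delta h^{-1}h_d\,\partial_z+\delta^2(h^{-1}\partial_s)^2 .$$

For $\psi_B=\delta\varphi$ we have $\omega_B=\delta^{-1}D\varphi$ and

$$\begin{aligned}-\frac{\delta^2}VR&=D^2\varphi+\frac1h\partial_zD\varphi-\frac\mu h\big[(B-\varphi_z)\partial_sD\varphi+(zA+\varphi_s)\partial_zD\varphi\big]\\&=:\varphi_{zzzz}+\varphi_{zzz}-\mu\mathcal N(\varphi).\end{aligned}\tag{3.1}$$

To define $\mathcal N$ for all $z\ge0$, replace $z$ in its coefficients by $z\,\Xi(z/\Lambda)$. This changes nothing on $G$. Since $r^{m-2}\le C$ and $\delta/r\le\mu$, the map $\mathcal N$ is the sum of a linear and a quadratic map of $\mathcal E$ into itself.

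For $F\in\mathcal E$ define

$$\tilde F=-\frac12\int_z^\infty(t-z)^2F(s,t)\,dt,\qquad\mathcal KF=\tilde F(s,0)e^{-z}+\int_0^ze^{t-z}\tilde F(s,t)\,dt .$$

Then $\mathcal KF\in\mathcal E$, $(\partial_z^4+\partial_z^3)\mathcal KF=F$, and $\partial_z\mathcal KF=0$ at $z=0$. Starting from $\varphi_0=-Ue^{-z-q}$, set

$$\varphi_{j+1}=\varphi_0+\mu\mathcal K\mathcal N(\varphi_j).$$

By induction $\varphi_{j+1}-\varphi_j\in\mu^{j+1}\mathcal E$, so the expression (3.1) at $\varphi_j$ lies in $\mu^{j+1}\mathcal E$. Take $\varphi=\varphi_j$ with $j$ large, and $\psi_B=\delta\varphi\,\Xi((z+q)/\Lambda)$. Since $e^{-\Lambda}$ is negligible, (i) and (ii) follow.

On $\Gamma$ we have $\hat y\cdot\tau=(1-e^{-q})U$ up to a negligible term. On the support of $q$, $r$ is comparable to $\ell$, so that $r^m\lesssim V$. The layer changes the normal component by $-\partial_s\psi_B$, and $\partial_s^{i+1}\psi_B\lesssim\delta r^{m-2-i}\lesssim Vr^{-1-i}$. This proves (iii). $\square$

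**3.2. The linearized equation.** For a vorticity perturbation $\varpi$ we always write $\xi=\Delta^{-1}\varpi$, and we set

$$L\varpi=\hat y\cdot\nabla\varpi-\nu\Delta\varpi+\nabla^\perp\xi\cdot\nabla\omega_B .$$

Define $E=\delta^2\partial_d\omega_B/U$ on $G'$ and $E=0$ elsewhere. By Lemma 3.1, $E$ and $\nabla E$ are negligible outside $G$. On $G$,

$$E=e^{-z-q}(1+\tilde O(\mu)),\qquad\partial_d\log E=-\delta^{-1}(1+\tilde O(\mu)),\qquad\partial_s\log E=\tilde O(r^{-1}).\tag{3.2}$$

**Lemma 3.2.** *Fix $K\ge3$ and put $\eta=\nu^K$, $W=(\eta+E)^{-1}$. For small $\nu$,*

$$\|W^{1/2}\varpi\|\le C\nu^{-1}\|W^{1/2}L\varpi\|\qquad\text{for all }\varpi\in H^2\cap H_0^1 .\tag{3.3}$$

*The operator $L:H^2\cap H^1_0\to L^2$ has an inverse $L_0^{-1}$ of norm at most $\nu^{-6}$.*

*Proof.* We have $1/3\le W\le2/\eta$. Put $\zeta=W^{1/2}\varpi$ and $\theta=EW$. Then $0<\theta<1$ on $G$, and $1-\theta=\eta W$ everywhere.

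Step 1: Integration by parts gives

$$(\hat y\cdot\nabla\varpi-\nu\Delta\varpi,W\varpi)=\nu\|\nabla\zeta\|^2+\int_\Omega\Big(-\frac12\hat y\cdot\nabla\log W-\frac\nu4|\nabla\log W|^2\Big)\zeta^2 .$$

The bracket is negligible outside $G$. On $G$ we have $\nabla\log W=-\theta\nabla\log E$, $\hat y\cdot\nabla d=-V+\tilde O(\delta)$ and $\hat y\cdot\tau=\tilde O(r)$. By (3.2), both $\hat y\cdot\nabla\log E$ and $\nu|\nabla\log E|^2$ equal $\mu^{-1}+\tilde O(1)$. Hence on $G$ the bracket is at least $\theta/(5\mu)$.

Step 2: We bound the remaining term by

$$T^2=\int_G\theta\zeta^2+\eta\delta^{-2}\|\zeta\|^2 .$$

Hardy's inequality and $\|\nabla\xi\|^2=-(\xi,\varpi)$ give

$$\|\nabla\xi\|^2\le C\|d\varpi\|^2=C\int_\Omega d^2(\eta+E)\zeta^2\lesssim\delta^2T^2 .$$

Moreover, $\|(1-\theta)\varpi\|\le C\delta T$ and $\|\theta\varpi\|_{L^2(G)}\le CT$.

Cutting off $U(s)\tau(s)$, we obtain a field $X$ tangent to $\Gamma$, equal to $U\tau$ on $G'$, with $|X|+|\nabla X|\lesssim1$. By the definition of $E$,

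$$W\nabla^\perp\xi\cdot\nabla\omega_B=\delta^{-2}\theta\,X\cdot\nabla\xi-h^{-1}W\,\partial_s\omega_B\,\xi_d .\tag{3.4}$$

Both $X\cdot\vec n$ and $X\cdot\nabla\xi$ vanish on $\Gamma$. Therefore

$$(X\cdot\nabla\xi,\Delta\xi)=\int_\Omega\Big(\tfrac12\operatorname{div}X\,|\nabla\xi|^2-\nabla\xi\cdot(\nabla X)\nabla\xi\Big)\lesssim\delta^2T^2 .$$

Writing $\theta=1-(1-\theta)$, we see that the first term of (3.4), tested with $\varpi$, is $\tilde O(T^2)$. The same holds for the second term, since $W\partial_s\omega_B$ is $\tilde O(\theta/\delta)$ on $G$ and negligible elsewhere.

Step 3: Since $\eta\delta^{-2}\le\nu V^2$, Poincaré's inequality allows us to absorb $\tilde O(T^2)$ into the positive terms of Step 1. Thus $(L\varpi,W\varpi)\ge\frac\nu2\|\nabla\zeta\|^2$, which implies (3.3).

The operator is Fredholm of index zero, hence invertible. The choice $K=3$ gives $\|\varpi\|\le C\nu^{-5/2}\|L\varpi\|$. Elliptic regularity and interpolation give $\nu\|\varpi\|_{H^2}\le C(\|L\varpi\|+\nu^{-2}\|\varpi\|)$, and the last assertion follows. $\square$

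**Remark 3.1.** *The function $\varphi_0$ is a localized form of the classical asymptotic suction profile [12]. Weighting the vorticity by the inverse of the normal derivative of the background vorticity is a known device for concave layers, cf. [9]. Its regularized form, combined with a Dirichlet condition for the vorticity, is taken from Gérard-Varet, Maekawa and Masmoudi [6]. Here the resulting slip need not be corrected, because it becomes part of the control.*

## 4. CONSTRUCTION OF THE STATES

Fix a smooth even function $\beta\ge0$ of integral one, supported in $[-1,1]$ and strictly decreasing on $[0,1]$. For $x\in Z$ put $\beta_x=\ell^{-1}\beta(s/\ell)$, with $s$ measured from $x$. Let $\phi$ be harmonic in $\Omega$ with

$$\partial_{\vec n}\phi=1-|\Gamma|\beta_{x_0}\ \text{ in case (H)},\qquad\partial_{\vec n}\phi=1-4\pi\beta_{x_+}+2\pi\beta_{x_-}\ \text{ in case (D)}.$$

Then

$$|\nabla^i\phi|\le C_i\rho^{-i}\qquad(i\ge1).\tag{4.1}$$

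At distance at least $2\ell$ from $Z$, this follows from the bound $C_i|x-x'|^{-i}$ for the derivatives of the Neumann function. The case $i=1$ of that bound also shows that $\phi$ has bounded oscillation within distance $4\ell$ of each point of $Z$. Schauder estimates at scale $\ell$ then give (4.1) near $Z$.

**4.1. Domains with holes.** In case (H) we take the irrotational flow $v=w+V\nabla\phi$. By (4.1), $V|\nabla\phi|\le C\rho^{m-1}/\Lambda$. Together with Lemma 2.1, this shows that Assumption 3.1 holds.

The difficulty lies in the flux conditions in (2.3). For $i=1,\dots,n$ fix a smooth function $g_i$ equal to $1$ near $\Sigma_i$ and to $0$ near the other components. Put

$$\mathcal F_i(\chi)=\int_\Omega\chi\,(v\cdot\nabla g_i+\nu\Delta g_i).$$

If $\chi v-\nu\nabla\chi$ is solenoidal, this is its flux through $\Sigma_i$. We show that vorticity introduced at the inlet can be sent to each $\Sigma_j$ separately.

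**Lemma 4.1.** *There are smooth solutions $\chi_1,\dots,\chi_n$ of $v\cdot\nabla\chi=\nu\Delta\chi$ with $\mathcal F_i(\chi_j)\to\delta_{ij}$ as $\nu\to0$. Each of their Sobolev norms is bounded by a power of $1/\nu$.*

*Proof.* Step 1: We find a trapping region around each $\Sigma_j$. Locally $v=\nabla\Phi=\nabla^\perp\Psi$. Let $\pm$ denote the sign of $\psi_0$ on $D_j$. Along $\Sigma_j$ the period of $\Psi$ is $-V|\Sigma_j|$, and that of $\Phi$ is $\pm c_j$, where $c_j=\int_{\Sigma_j}|w|$. Hence

$$H_j=\pm\Psi+\gamma_j\Phi,\qquad\gamma_j=V|\Sigma_j|/c_j,$$

is a single-valued harmonic function on $D_j$. It satisfies

$$v\cdot\nabla H_j=\gamma_j|v|^2,\qquad|\nabla H_j|^2=(1+\gamma_j^2)|v|^2 .$$

By (4.1), $|\nabla(H_j-|\psi_0|)|\le CV/\rho$. By Lemma 2.1, any two points of $D_j$ are joined in $D_j$ by a path along which the integral of $1/\rho$ is $O(|\log\nu|)$. We may therefore normalize $H_j$ so that $|H_j-|\psi_0||\le\Lambda V$.

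Put $Y=\{|\psi_0|<3\Lambda V\}$ and $T_j=D_j\setminus Y$. Since $H_j$ increases along trajectories of $v$, a trajectory starting in $T_j$ stays in $D_j$. The coarea formula and (4.1) give

$$\int_Y|v|^2\le C\Lambda V .\tag{4.2}$$

Let $P_i$ solve $\nu\Delta P_i+v\cdot\nabla P_i=0$, with $P_i=1$ on $\Sigma_i$ and $P_i=0$ on the rest of $\Gamma$. Then $0\le P_i\le1$. The function

$$\exp\Big(-\frac{\gamma_j(H_j-\Lambda V)}{\nu(1+\gamma_j^2)}\Big)$$

solves the same equation in $D_j$ and is at least $1$ on $\partial D_j\setminus\Sigma_j$. It therefore dominates $|P_i-\delta_{ij}|$, and so

$$|P_i-\delta_{ij}|\le e^{-c/\mu}\quad\text{on }T_j .\tag{4.3}$$

Step 2: We find a stream tube from the inlet to $\Sigma_j$. The function $v\cdot\vec n$ is negative on a single arc $\Gamma_{\rm in}$ and vanishes only at its endpoints. These lie at distance comparable to $\ell$ from $x_0$, where $|w|>V|\nabla\phi|$. Thus $v\ne0$ on $\Gamma$, and its winding number differs by at most one from that of $\vec n$, which is $1-n$.

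It follows that the holomorphic function $v_1-\mathrm iv_2$ has at most $n$ zeros, counted with multiplicity. At most $2n$ trajectories emanate from them. Hence at most $2n+2$ points of $\Sigma_j$ have a backward trajectory that tends to a zero of $v$ or first meets $\Gamma$ at an endpoint of $\Gamma_{\rm in}$. Choose an open arc $I\subset\Sigma_j$ of length $|\Sigma_j|/(2n+3)$ containing none of these points.

For $x\in I$ let $\mathcal L(x)=\int|v|^2dt$, taken along the backward trajectory until it meets $\Gamma$, if it does. By the choice of $I$, $\mathcal L(x)$ is finite exactly when this trajectory reaches $\Gamma_{\rm in}$, which it does transversally. So the set $\{\mathcal L<\infty\}$ is open. It is nonempty, since preservation of area gives $V\int_I\mathcal L\le\|v\|^2$.

As $v$ is irrotational, the oscillation of $\mathcal L$ on a component of this set is at most $\int_\Gamma|v|$. By lower semicontinuity, $\mathcal L$ is finite at any endpoint of the component that lies in $I$. Thus $\mathcal L$ is finite on all of $I$.

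The trajectories ending on $I$ therefore form a tube which, in the conformal coordinates $(\Phi,\Psi)$, is

$$\{0<\Psi<Q,\ \Phi_-(\Psi)\le\Phi\le\Phi_+(\Psi)\},\qquad Q=V|I| .$$

Since $\Gamma_{\rm in}$ is short, we may assume $|\Phi_-|<1$. We have $\Phi_+\ge c/V$, because $H_j$ must increase by a fixed amount at the rate $dH_j/d\Phi=\gamma_j$. By Step 1 the tube lies in $Y\cup T_j$.

Step 3: Choose $0\le\Theta\in C_c^\infty(0,Q)$ with integral one and $|\Theta^{(i)}|\le C_iQ^{-1-i}$. Put $\tilde\chi=\Theta(\Psi)\Xi(\Phi/\Lambda^2)$ in the tube and $\tilde\chi=0$ elsewhere. Let $\chi_j$ solve $v\cdot\nabla\chi_j=\nu\Delta\chi_j$ with $\chi_j=\tilde\chi$ on $\Gamma$. The maximum principle and elliptic regularity give the polynomial bounds.

Two applications of Green's formula yield

$$\mathcal F_i(\chi_j)=-\nu\int_\Gamma\tilde\chi\,\partial_{\vec n}P_i=\iint P_i\,(\nu\tilde\chi_{\Phi\Phi}+\nu\tilde\chi_{\Psi\Psi}-\tilde\chi_\Phi)\,d\Phi\,d\Psi .$$

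The viscous terms contribute $O(\mu\Lambda^2)$. The measure $-\tilde\chi_\Phi\,d\Phi\,d\Psi$ is a probability measure with density at most $C/(Q\Lambda^2)$. Since $d\Phi\,d\Psi=|v|^2dx$, (4.2) shows that it gives mass $O(1/\Lambda)$ to $Y$. The claim now follows from (4.3). $\square$

**Proposition 4.1.** *In case (H), if $N$ is large enough, there is $\varpi$ with $\|\varpi\|_{H^{k+2}}\le\nu$ such that $y=\hat y+\nabla^\perp\xi$ satisfies (2.3).*

*Proof.* Put $\varpi_j=\chi_j-L_0^{-1}L\chi_j$, so that $L\varpi_j=0$. The function

$$L\chi_j=\nabla^\perp\psi_B\cdot\nabla\chi_j+\nabla^\perp\Delta^{-1}\chi_j\cdot\nabla\omega_B$$

is bounded by $\nu^{-C_0}E$ on $G$ and is negligible elsewhere, with $C_0$ independent of $K$. By (3.3),

$$\|W^{1/2}(\varpi_j-\chi_j)\|\le C\nu^{-1-C_0}.$$

On the support of $\nabla g_i$ we have $W=\nu^{-K}$. Taking $K=2C_0+4$, we conclude that $\mathcal F_i(\varpi_j)\to\delta_{ij}$.

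Combining the $\varpi_j$ with $L_0^{-1}$ and elliptic regularity, we obtain a right inverse of

$$(L,\mathcal F_1,\dots,\mathcal F_n):H^{k+2}\to H^k\times\mathbb R^n$$

of norm at most $\nu^{-C_1}$. The exponent $C_1$ does not depend on $N$, because $N$ affects the bounds on the coefficients only through constants and powers of $\Lambda$.

Since $\operatorname{curl}y=\omega_B+\varpi$, conditions (2.3) read

$$L\varpi=-R-\nabla^\perp\xi\cdot\nabla\varpi,\qquad\mathcal F_i(\varpi)=-\int_\Omega\varpi\,\nabla^\perp\xi\cdot\nabla g_i\quad(1\le i\le n).$$

The flux through $\Sigma_0$ then vanishes automatically. The quadratic maps on the right are bounded independently of $\nu$. For $N\ge2C_1+2$ the contraction principle gives a solution of norm $O(\nu^{N-C_1})$. $\square$

**4.2. The disk.** Here the flux condition is automatic. The vorticity of $w$ is constant in each of its two eddies, as Batchelor's principle [1] suggests, but it jumps across the axis. We resolve the jump by a fixed point argument. Parity always refers to $x_2$.

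**Proposition 4.2.** *In case (D) there are an outer flow $v$ satisfying Assumption 3.1 and a solenoidal field $y\in\mathbf H^2(\Omega)$ satisfying (2.3), such that $\|y-\hat y\|_{\mathbf C^1}\le\nu$ and $|\operatorname{curl}y-\omega_B|\le2$.*

*Proof.* Step 1: Write $\nabla\phi=\nabla^\perp\psi_1$ with $\psi_1$ harmonic and odd. Integrating $\partial_s\psi_1=-\partial_{\vec n}\phi$ gives $\psi_1\ge\min(1,x_2/\ell)$ on the upper half circle. In the upper half disk $\Omega_+$, the comparison principle gives

$$\psi_0\ge\tfrac18x_2(1-|x|^2),\qquad\psi_1\ge\frac{\ell x_2}{|x-(1+\ell)x_\pm|^2}.$$

Since $V=\ell^2/\Lambda$, it follows that

$$|w|\ge\tfrac14|x_2|\ \text{ on }\Gamma,\qquad\partial_2(\psi_0+V\psi_1)\ge c\rho/\Lambda\ \text{ on }\{x_2=0\}.\tag{4.4}$$

Step 2: Put $\varepsilon=\mu^{1/8}\ell$. Let $\mathcal C$ be the set of odd functions $\chi$ with $|\chi|\le1$, Lipschitz constant at most $\nu^{-2}$, and

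$$|\chi-\operatorname{sign}x_2|\le\nu^{40}\quad\text{for }|x_2|\ge2\varepsilon .$$

This set is nonempty, convex and compact in $C(\overline\Omega)$. For $\chi\in\mathcal C$ define

$$\chi^\sharp=\operatorname{sign}x_2+\Xi\Big(\frac{|x_2|}{2\varepsilon}\Big)(\chi-\operatorname{sign}x_2),$$

$$v=-\nabla^\perp\Delta^{-1}\chi^\sharp+V\nabla\phi,\qquad v'=-\nabla^\perp\Delta^{-1}(\chi-\chi^\sharp).$$

Interpolation and Schauder's estimate give $\|v'\|_{\mathbf C^1}\le\nu^{18}$.

We check Assumption 3.1, uniformly in $\chi$. The gradient of the Green function is bounded by $C|x-x'|^{-1}$, so

$$\|v-w-V\nabla\phi\|_{\mathbf L^\infty}\lesssim\varepsilon .\tag{4.5}$$

With (4.1) and (4.4), this gives condition 2. For $|F|\le1$ we have the standard bound $\|\nabla^2\Delta^{-1}F\|_{L^\infty}\le C\log(2+\|F\|_{C^{1/2}})$. Hence $|\nabla v|\lesssim1$. The function $\Delta^{-1}\chi^\sharp$ vanishes on $\Gamma$ and on the axis, so its gradient vanishes at $x_\pm$. Thus $|v|\lesssim\rho$, and condition 3 follows. Finally, $\chi^\sharp$ is constant within distance $cr$ of each point of $\mathcal O$. Elliptic estimates at scale $r$ give condition 1.

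Step 3: Apply Lemma 3.1 with $N=16$ and an even $q$. The resulting $\psi_B$ is odd and depends continuously on $\chi$. By Lemma 3.2, the equation

$$\varpi=-L_0^{-1}\big(R+v'\cdot\nabla\omega_B+(v'+\nabla^\perp\xi)\cdot\nabla\varpi\big)$$

defines a contraction on the ball of radius $\nu^9$ in $H^2\cap H^1_0$. Its solution is odd and continuous in $\chi$. The field $y=\hat y+v'+\nabla^\perp\xi$ satisfies

$$\operatorname{curl}y=-\chi+\omega_B+\varpi,\qquad(y\cdot\nabla-\nu\Delta)(\omega_B+\varpi)=0 .\tag{4.6}$$

Fix a smooth, odd, nondecreasing $\Upsilon$ equal to $1$ on $[1,\infty)$. Let $\tilde\chi$ solve

$$y\cdot\nabla\tilde\chi=\nu\Delta\tilde\chi\ \text{ in }\Omega,\qquad\tilde\chi=\Upsilon(x_2/\nu)\ \text{ on }\Gamma .$$

Then $\tilde\chi$ is odd, $|\tilde\chi|\le1$, and estimates at scale $\nu$ give $|\nabla\tilde\chi|\le C/\nu$. The map $\chi\mapsto\tilde\chi$ is continuous in $C(\overline\Omega)$.

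Step 4: We show that $\tilde\chi\in\mathcal C$. Let $\psi$ be the odd stream function of $y$. In the strip $0\le x_2\le2\varepsilon$ the function $\psi_B$ vanishes. By (4.4), (4.5) and $|\nabla v|\lesssim1$, we have there

$$\partial_2\psi\ge c\rho/\Lambda,\qquad|\nabla\psi|\lesssim\rho,\qquad|\Delta\psi|\le2 .$$

Put $\lambda=\mu^{-1/4}V^{-1}$ and $\Pi=2\exp(1-x_1-\lambda\psi)$. Since $\nu\lambda^2=\mu^{1/2}$, in the strip

$$\frac{(y\cdot\nabla-\nu\Delta)\Pi}\Pi=\partial_2\psi-\nu|\nabla(x_1+\lambda\psi)|^2+\nu\lambda\Delta\psi\ge\frac{c\rho}\Lambda-\tilde O(\mu^{1/2}\rho)>0 .$$

We have $\Pi\ge1$ for $0\le x_2\le\nu$. For $\varepsilon\le x_2\le2\varepsilon$ we have $\lambda\psi\ge c\mu^{-1/8}$, so $\Pi$ and $\nabla\Pi$ are negligible there.

Consequently, $F=1-\tilde\chi-\Pi\,\Xi(x_2/\varepsilon)$ is nonpositive on $\partial\Omega_+$, and $(y\cdot\nabla-\nu\Delta)F$ is bounded above by a negligible quantity. Testing with $F_+=\max(F,0)$ shows that $\|F_+\|_{L^2(\Omega_+)}$ is negligible. On $\{x_2\ge2\varepsilon\}$ we have $F_+=1-\tilde\chi$, and the Lipschitz bound makes this function uniformly negligible there. Hence $\tilde\chi\in\mathcal C$.

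Schauder's theorem now provides a fixed point $\chi=\tilde\chi$. By (4.6), the corresponding $y$ satisfies (2.3). $\square$

**4.3. Proof of Theorem 2.1.** Let $y$ be given by Proposition 4.1 or 4.2, and put $u=y|_\Gamma$. In both cases $\|y-\hat y\|_{\mathbf C^k}\le C\nu$. Lemma 3.1 (iii) gives $|\partial_s^iu|\lesssim Vr^{-1-i}$ for $i\le k$. Therefore $\|u\|_{\mathbf C^i}\lesssim V\ell^{-1-i}$ and $\|u\|_{\mathbf H^1}\lesssim V\ell^{-3/2}$, which is (2.5).

By Lemma 3.1 (ii), $|\nabla\psi_B|\le\|w\|_{\mathbf L^\infty}+o(1)$, and the measure of $G'$ tends to zero. This proves the uniform bound and the convergence $y\to w$.

It follows that $\nabla p\to-(w\cdot\nabla)w$ in distributions. The limit is nonzero, because $\int_\Omega x\cdot(w\cdot\nabla)w=-\|w\|^2$. This gives the first bound in (2.6).

Over a fixed arc of $\Gamma$ away from $Z$, we have $|\operatorname{curl}y|\ge c/\delta$ for $d\le\delta$. Thus $\|d^{-t}\operatorname{curl}y\|\ge c\,\delta^{-1/2-t}$. Hardy's inequality $\|d^{-t}F\|\le C_t\|F\|_{H^t}$, valid for $0\le t<1/2$ (see [8, Ch. 1, §11]), gives the second bound. $\square$

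## 5. LOWER BOUNDS AND EXAMPLES

We return to a fixed viscosity and set $b_m=4m/(2m+3)$.

**Theorem 5.1.** *Let Assumption 2.1 hold and fix any $\nu>0$.*

(i) *If $\|y\|\le\kappa(1+\|u\|_{\mathbf L^\infty(\Gamma)})^b$ for all solutions of (2.1), then $b\ge2m/(m+1)$.*

(ii) *Suppose that one of $\|y\|$, $\|y\|_{\mathbf H^1}$, $\|y\|_{\mathbf H^{3/2}}$, $\|p\|_{L^2/\mathbb R}$ is bounded by $\kappa(1+\|u\|_{\mathbf H^1(\Gamma)})^b$ for all solutions. Then, respectively,*

$$b\ge b_m,\qquad b\ge\max(\tfrac32,\tfrac54b_m),\qquad b\ge\max(2,\tfrac32b_m),\qquad b\ge2b_m .$$

(iii) *Estimate (2.4) fails for every $\kappa$ if $0\le a<2$ and $0\le b<2b_m$.*

*Proof.* Take the solutions of Theorem 2.1 with viscosity $\nu/S$, where $S\to\infty$. Multiplying the velocity by $S$ and the pressure by $S^2$ gives solutions with viscosity $\nu$. They satisfy

$$\|y\|\ge cS,\quad\|y\|_{\mathbf L^\infty}\le CS,\quad\|p\|_{L^2/\mathbb R}\ge cS^2,\quad\|y\|_{\mathbf H^{1+t}}\ge c_tS^{1+(1-\sigma)(\frac12+t)},$$

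$$\|u\|_{\mathbf L^\infty}\le S^{1-\sigma(1-\frac1m)+o(1)},\qquad\|u\|_{\mathbf H^1}\le S^{1-\sigma(1-\frac3{2m})+o(1)} .$$

Compare the powers of $S$ and let $\sigma\to1/2$, with $t=0$ or $t\to1/2$. The entries $3/2$ and $2$ in the maxima are obtained by letting $\sigma\to0$. $\square$

Since $2b_m\ge16/7$, the exponent $a=2$ of Proposition 2.1 is the least possible for $b=2$. In particular, (1.1) becomes false if its state terms are deleted or given a power below $2$.

The construction also affects the control problem itself.

**Corollary 5.1.** *Let Assumption 2.1 hold. In (2.2) fix $\alpha>0$, take $z_d=w$, and let all components of $-y_a$ and $y_b$ be at least $2\|w\|_{\mathbf L^\infty}+1$. Then the optimal value tends to zero as $\nu\to0$.*

*Proof.* The pairs of Theorem 2.1 are admissible, and their cost tends to zero. $\square$

Thus the optimal controls tend to zero while the optimal states tend to $w\ne0$. For the Stokes system the same problem has a positive optimal value that does not depend on $\nu$.

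It remains to exhibit domains satisfying (H).

**5.1. Example 1.** Let $\Omega$ be any smooth domain with two holes, with outer boundary $\Sigma_0$. Let $h_1,h_2$ be the harmonic measures of $\Sigma_1,\Sigma_2$. By Hopf's lemma, $\partial_{\vec n}h_1/\partial_{\vec n}h_2$ is a smooth function on $\Sigma_0$. Let $\lambda$ be its minimum, attained at $x_0$, and put $\psi_0=h_1-\lambda h_2$. The gradient of $\psi_0$ vanishes to second order at $x_0$ along $\Sigma_0$, so the differential $\partial\psi_0$ has at least a double zero there. Thus (H) holds with $m=3$.

**5.2. Example 2.** Let $n\ge2$. Partial fractions give nonzero real numbers $A_j$ with

$$\sum_{j=1}^n\frac{2jA_j}{\zeta^2+j^2}=\frac{\zeta^{2n-2}}{\prod_{j=1}^n(\zeta^2+j^2)} .$$

In the upper half plane put

$$\psi_0(\zeta)=\sum_{j=1}^nA_j\log\Big|\frac{\zeta-\mathrm ij}{\zeta+\mathrm ij}\Big| .$$

This function vanishes on the real axis and is harmonic at infinity. Its gradient vanishes to order $2n-2$ at the origin. For large $M$, the set $\{|\psi_0|\ge M\}$ consists of $n$ small ovals around the poles. Removing them and mapping the half plane onto the disk gives a domain with analytic boundary that satisfies (H) with $m=2n-1$.

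Table 1 collects the resulting exponents. By (2.5), the last row is unchanged if the control is measured in $\mathbf C^k(\Gamma)$ for any fixed $k$.

| Domain | $y\in\mathbf L^2$, $u\in\mathbf L^\infty$ | $y\in\mathbf L^2$ | $y\in\mathbf H^1$ | $y\in\mathbf H^{3/2}$ | $p\in L^2/\mathbb R$ |
|---|---|---|---|---|---|
| Disk | 4/3 | 8/7 | 3/2 | 2 | 16/7 |
| Example 1 | 3/2 | 4/3 | 5/3 | 2 | 8/3 |
| Example 2, limit $n\to\infty$ | 2 | 2 | 5/2 | 3 | 4 |

TABLE 1. Lower bounds for the exponent $b$. In the last four columns the control is measured in $\mathbf H^1(\Gamma)$.

## REFERENCES

[1] G. K. Batchelor. On steady laminar flow with closed streamlines at large Reynolds number. *J. Fluid Mech.*, 1:177–190, 1956.

[2] J. C. de los Reyes and I. Yousept. Regularized state-constrained boundary optimal control of the Navier-Stokes equations. *J. Math. Anal. Appl.*, 356:257–279, 2009.

[3] M. Fei, C. Gao, Z. Lin, and T. Tao. Prandtl-Batchelor flows on a disk. *Comm. Math. Phys.*, 397:1103–1161, 2023.

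[4] R. Finn, A. Ouazzi, and S. Turek. Maximum principle and gradient estimates for stationary solutions of the Navier-Stokes equations; a partly experimental investigation. Preprint, TU Dortmund, 2008.

[5] G. P. Galdi. *An Introduction to the Mathematical Theory of the Navier-Stokes Equations*. Springer, second edition, 2011.

[6] D. Gérard-Varet, Y. Maekawa, and N. Masmoudi. Optimal Prandtl expansion around concave boundary layer. arXiv:2005.05022, 2020.

[7] M. V. Korobkov, K. Pileckas, and R. Russo. Solution of Leray's problem for stationary Navier-Stokes equations in plane and axially symmetric spatial domains. *Ann. of Math.*, 181:769–807, 2015.

[8] J.-L. Lions and E. Magenes. *Non-Homogeneous Boundary Value Problems and Applications I*. Springer, 1972.

[9] N. Masmoudi and T. K. Wong. On the $H^s$ theory of hydrostatic Euler equations. *Arch. Ration. Mech. Anal.*, 204:231–271, 2012.

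[10] V. Maz'ya and J. Rossmann. A maximum modulus estimate for solutions of the Navier-Stokes system in domains of polyhedral type. *Math. Nachr.*, 282:459–469, 2009.

[11] A. L. Mazzucato, D. Wang, W. Wang, Y. Wang, and W. Wei. Validity of steady Prandtl-type expansion in the half-plane with strong suction. arXiv:2611.38309, 2026.

[12] H. Schlichting and K. Gersten. *Boundary-Layer Theory*. Springer, eighth edition, 2000.

[13] R. Temam and X. Wang. Boundary layers associated with incompressible Navier-Stokes equations: the noncharacteristic boundary case. *J. Differential Equations*, 179:647–686, 2002.
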